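# Learning Hidden Features from Untrusted Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bandit algorithms that learn hidden item features let one user's feedback improve the recommendations made to others. Their guarantees assume that all users obey one low-dimensional model. We ask what is attainable when an unknown set of users does not, and may lie.

We consider $N$ users, $K$ items and $T$ rounds, with bounded mean rewards and a fixed candidate set per user. An adversary controls the arrival order and the reports of any number of users, but cannot observe the recommendations or rewards of honest users. We give an exponential-time algorithm whose input is a dimension bound $r$. On every group of honest users whose observed and hidden features have total dimension at most $r$, its regret is
$$\mathrm{poly}(r,\log T)\,e^{O(\sqrt{\log K\log 2r})}\sqrt{(N+K\sqrt N)\,T}.$$
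It needs no initialization, incoherence or conditioning assumption. We also prove that this rate is optimal, up to subpolynomial factors, once a constant fraction of users may be malicious. The lower bound holds with one hidden feature, logarithmically many observed features and $T\ge N^5K^3$. It also holds with two hidden features, user-specific candidate sets and $T\ge N^2K$. In these regimes, for $N=K=n$ and polynomial $T$, the minimax regret is $n^{3/4\pm o(1)}\sqrt T$.

**Keywords:** Contextual bandits, latent feature learning, malicious users, regret analysis

## 1. INTRODUCTION

Contextual bandits are a standard tool for personalized recommendation [16]. Wang, Wu and Wang [20] pointed out that the features available to a system rarely determine the reward. They proposed to learn a vector of hidden features for each item alongside the observed ones. These vectors are shared, so feedback travels from one user to the next. The potential gain is large. If $N$ users explore $K$ items separately, they pay regret of order $\sqrt{NKT}$, while a model of fixed dimension has only $O(N+K)$ parameters.

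Sharing rests on the assumption that every user follows the model. On a news service, a publisher may register accounts to promote its own articles, and some real readers have tastes that no small set of features explains. The system cannot identify these users in advance, and their feedback enters the same hidden features as everyone else's. Neither the analysis in [20], which also assumes a good initialization, nor later bounds for low-rank bandits [9, 10] cover this situation.

The difficulty is not only that false reports bias an estimate. A fake user who likes one unusual item looks exactly like an honest user whose hidden preference is for that item. Investigating every such lead wastes the time of honest users. Ignoring the leads abandons the honest users who have such preferences.

In this paper we determine the cost of this dilemma.

* **Upper bound (Theorem 1).** Suppose candidate sets are fixed and the adversary cannot observe honest users' interactions. Then one algorithm gives every group of honest users of subpolynomial dimension regret $\sqrt{(N+K\sqrt N)T}$, up to subpolynomial factors and logarithms of $T$. The bound does not depend on the number of malicious users. The algorithm takes exponential time.
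* **Lower bound (Theorem 2).** Up to subpolynomial factors, $B\le\min\{N/2,K^2\}$ malicious users force regret $\sqrt{K\sqrt B\,T}$ on the honest ones. This holds for long polynomial horizons, with one hidden feature and logarithmically many observed ones. It also holds with two hidden features and user-specific candidate sets.

The bounds meet when $B$ is a constant fraction of $N$. For $N=K=n$, allowing one percent of the users to be malicious therefore rules out the rate $\sqrt{nT}$ suggested by counting parameters. Yet even a malicious majority cannot force the rate $n\sqrt T$ of separate learning.

The term $K\sqrt N$ comes from a trade-off. We show that about $K/m$ bits suffice to give each user a shortlist of $m$ items containing the large errors of a rough estimate. Learning a bit costs about $K$ measurements, while false leads cost about $m$ measurements per user. The sum $K^2/m+Nm$ is smallest at $m=K/\sqrt N$.

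## 2. RELATED WORK

Three lines of work are relevant: 1) bandits with hidden or low-rank structure; 2) collaborative learning with dishonest participants; and 3) the tools used in our proofs.

Our reward model is that of [20]. Kim et al. [12] study partially observed features for a single user. Jain and Pal [9] obtain $\sqrt T$ regret for rank one. When users form a fixed number of clusters, Lee et al. [15] obtain $\tilde O(\sqrt{(N+K)T})$; see Lu and Zhang [17] for the optimal rate in that model. The closest result for general rank is due to Jedra et al. [10], who obtain $\tilde O(r^{5/4}(N+K)^{3/4}\sqrt T)$ with an efficient algorithm. That bound assumes honest users, nearly uniform i.i.d. arrivals, $N\asymp K$, and bounded incoherence and condition number. Theorem 1 reaches the same exponent without these assumptions, at the price of exponential time and larger lower-order factors. The authors of [10] ask whether $\tilde O(\sqrt{\mathrm{poly}(r)(N+K)T})$ is attainable with honest users. Theorem 2 shows that no such bound survives a small fraction of malicious ones.

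Awerbuch and Kleinberg [3] and Alon et al. [1] protect a coalition of users with common or similar tastes against everyone else. Mitra et al. [18] treat adversarial agents who collaborate on one linear model with known features. Our guarantee for every group is in the spirit of these works and of list-decodable learning [6]. Here, however, members of a group may have entirely different favorite items, and the features that relate them are unknown. Capping each user's influence is an idea of Resnick and Sami [19].

We use action elimination [7], barycentric spanners [4], and multiplicative weights for specialists [8]. Our experts are described by the few rounds on which they update, as in [5]. Their shortlists are a low-rank analogue of the Kleitman–Winston container argument [13]. Completing part of a matrix and recursing on the rest appears in [11]. The lower bound uses an exact-distance version of the induced-matching graphs of Alon, Moitra and Sudakov [2].

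## 3. METHODOLOGY

We first define the model, then describe the algorithm and its two subroutines, and finally state the regret bounds. All proofs are in the Appendix. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 Contextual Bandit with Hidden Features and Untrusted Users

There are $N$ users and $K\ge2$ items, and the horizon $T$ is known. Item $a$ has observed features $\mathbf x_a\in\mathbb R^d$. User $u$ has a known, fixed, nonempty candidate set $\mathcal A_u\subseteq[K]$, which may be the whole catalog. In round $t$ a user $u_t$ arrives, the learner recommends $a_t\in\mathcal A_{u_t}$, and the user reports a reward.

Each user is either *honest* or *malicious*. This is fixed in advance and unknown to the learner. An honest user $u$ has means $\mu_{u,a}\in[-1,1]$ for all $a\in[K]$. It reports $\mu_{u,a}$ plus an independent draw from a fixed zero-mean, 1-sub-Gaussian distribution.

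An adversary chooses the arrivals and all reports of malicious users. It knows the algorithm and the means, and adapts to everything shown to malicious users. It does not see the learner's random bits, or the recommendations and rewards of honest users.

A set $U$ of honest users is a *group of hidden dimension at most $l$* if there are vectors $\mathbf v_a\in\mathbb R^l$ and parameters $(\boldsymbol\theta^{\mathbf x}_u,\boldsymbol\theta^{\mathbf v}_u)$ such that
$$\mu_{u,a}=(\mathbf x_a,\mathbf v_a)^{\mathsf T}(\boldsymbol\theta^{\mathbf x}_u,\boldsymbol\theta^{\mathbf v}_u)\qquad\text{for all }u\in U,\ a\in[K].\tag{1}$$
This is the reward model of [20], imposed only on $U$. Groups may overlap, and different groups may have different hidden features. The regret of $U$ is
$$\mathbf R_U(T)=\mathbb E\sum_{t:\,u_t\in U}\Big(\max_{a\in\mathcal A_{u_t}}\mu_{u_t,a}-\mu_{u_t,a_t}\Big).\tag{2}$$

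The learner is given an integer $r\ge1$ and must serve every group with $d+l\le r$. It is not told any group. We fix one such group $U$ for the analysis.

We use the following fact twice [4]. A compact set whose span has dimension $s$ contains $s$ points, called a *barycentric spanner*, that express every point of the set with coefficients in $[-1,1]$. Applying it to the columns of $(\mu_{u,a})_{u\in U,a\in[K]}$, and padding with zeros, gives
$$\mu_{u,a}=\langle\boldsymbol\theta_u,\mathbf z_a\rangle,\qquad \boldsymbol\theta_u,\mathbf z_a\in[-1,1]^r,\qquad u\in U.\tag{3}$$
The upper bound uses only (3).

### 3.2 The Algorithm

Put $D=N+K\sqrt N$. We assume $T\ge D$, since otherwise the regret is at most $2\sqrt{DT}$. Define
$$\Lambda=\ln(2rT),\qquad \kappa=23r^2,\qquad I=\Big\lceil\sqrt{\tfrac{\ln(2K)}{2\ln\kappa}}\Big\rceil,\qquad b=(2K)^{1/I}.$$

The visits of each user are cut into *sessions* of $\tau=\lceil T/N\rceil$ visits. There are at most $2N$ sessions. We label them by $[2N]$ and treat each as a new user.

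A session passes through levels $j=1,\dots,J$, where $J\ge 0$ is the largest integer with $2^{-J}\ge\sqrt{D/T}$. At level $j$ it tries to estimate all its surviving items to accuracy $2^{-j}$. The parameters of that level are
$$q=\Big\lceil \frac{2^{-j}\sqrt{DT}}{N}\Big\rceil,\qquad \varepsilon=\frac{2^{-j}}{3\kappa^I},\qquad \nu=\frac1{\sqrt N}+\frac{2r\ln|\mathcal G|+8\Lambda}{q},$$
where $\mathcal G$ is the set of multiples of $\varepsilon/(2r)$ in $[-1,1]$. Note that $I$, $J$, $\ln(1/\varepsilon)$ and $\ln|\mathcal G|$ are all $O(\Lambda)$. For a size parameter $k$, put
$$h_i=\min\{\nu,1\}\,k/b^{\,i},\qquad \xi_i=3\varepsilon\kappa^i .$$
Then $h_I<1$ and $\xi_I=2^{-j}$.

To *probe* an item, a session shows it on its next $\lceil8\Lambda/\varepsilon^2\rceil$ visits and averages the reports. The *error* of item $a$ under an estimate $\hat\mu$ is $|\hat\mu(a)-\mu_{u,a}|$.

---

**Algorithm 1** One session of user $u$ (stopped when the session ends)

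1. Set $A\leftarrow\mathcal A_u$.
2. **For** $j=1,\dots,J$:
   1. Set $S\leftarrow A$.
   2. **For** $k=K,K/2,K/4,\dots$ while $k>q$, skipping any $k$ with $|S|\le k/2$:
      * Set $\hat\mu\leftarrow\mathrm{Fit}_{j,k}(S)$ and $F\leftarrow S$.
      * **For** $i=0,1,\dots$ while $h_i\ge1$, set $F\leftarrow\mathrm{Filter}_{j,k,i}(F,\hat\mu)$.
      * Record $\hat\mu$ as the estimate on $F$, and set $S\leftarrow S\setminus F$.
   3. Probe every item left in $S$, and record the results as estimates.
   4. Keep in $A$ the items whose level-$j$ estimate is within $2\cdot2^{-j}$ of the largest.
3. Show any item of $A$ on the remaining visits.

---

Each indexed *instance* of Fit or Filter has its own weights, shared by all sessions. A session calls an instance at most once. A call first draws $q$ items independently and uniformly from its input set and probes them. Only then does it read and update the shared weights, in one step. Calls are ordered by the time of this step.

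Filter will remove at most $k/(4I)$ items per call. Hence every input set has size in $(k/4,k]$, and at most $q$ items are left for step 2.3.

Lemmas 1 and 3 concern the process in which each honest probe is clipped to within $\varepsilon$ of its mean. The Appendix shows that clipping changes the regret by at most one.

**Fit.** The instance keeps a weight, initially one, on each table $(\tilde{\mathbf z}_a)_{a\in[K]}\in\mathcal G^{K\times r}$. A table and a vector $\tilde{\boldsymbol\theta}\in\mathcal G^r$ *fit* a call if $\langle\tilde{\boldsymbol\theta},\tilde{\mathbf z}_a\rangle$ is within $2\varepsilon$ of each of its $q$ probe values. A table fits if it does so with some vector. Let $\rho=e^{-\nu q/2}$.

* If the fitting tables hold at least a fraction $\rho$ of the total weight, draw one of them in proportion to its weight. Choose a fitting vector and return $\hat\mu(a)=\langle\tilde{\boldsymbol\theta},\tilde{\mathbf z}_a\rangle$.
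* Otherwise *reject*: multiply the weight of every fitting table by $\rho^{-1/2}$, and return $\hat\mu=0$.

**LEMMA 1.** *For each instance of Fit, the expected number of calls from $U$ that leave more than $h_0$ items of $S$ with error above $\xi_0$ is $O(r\Lambda D/q)$.*

A rough estimate is not enough, because one of the few wrong items may be the user's best. Filter sets such items aside so that they are estimated again.

**Shortlists.** Fix an instance of Filter, and write $h=h_i$, $\xi=\xi_i$ and $m=2\max\{h,K/\sqrt N\}$. A call with input $(F,\hat\mu)$ is *clean* if it comes from $U$ and at most $h$ items of $F$ have error above $\xi$.

A *record* is a triple $(s,\tilde{\boldsymbol\theta},X)$ with $s\in[2N]$, $\tilde{\boldsymbol\theta}\in\mathcal G^r$, $X\subseteq[K]$ and $|X|\le h$. An *expert* is a set of at most $2Kr\log_2(4r/\xi)/m$ records with distinct labels $s$. It keeps a convex set $\mathcal Z_a$ for each item, initially $[-2,2]^r$. On the call of session $s$ it outputs a *shortlist* as follows.

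* If it has a record $(s,\tilde{\boldsymbol\theta},X)$, it outputs $X\cap F$. For each $a\in F\setminus X$, it intersects $\mathcal Z_a$ with the slab $\{\mathbf z:|\langle\tilde{\boldsymbol\theta},\mathbf z\rangle-\hat\mu(a)|\le2\xi\}$.
* Otherwise, say that $\boldsymbol\theta$ *explains* $a$ if $|\langle\boldsymbol\theta,\mathbf z\rangle-\hat\mu(a)|\le11r\xi$ for all $\mathbf z\in\mathcal Z_a$. Let $\Theta$ be the compact set of $\boldsymbol\theta\in[-1,1]^r$ that explain all but at most $m$ items of $F$. By a fixed rule, the expert takes a barycentric spanner of $\{(\boldsymbol\theta,1):\boldsymbol\theta\in\Theta\}$. It outputs the items of $F$ that some spanner point fails to explain. If $\Theta$ is empty, it outputs the empty set.

**LEMMA 2.** *Every shortlist has at most $2rm$ items, and the set $\mathcal E$ of experts satisfies $\ln|\mathcal E|=O(Kr^2h\Lambda^2/m)$. For every sequence of calls there is an expert whose shortlist, on every clean call, contains all items of $F$ with error above $22r^2\xi$.*

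The description of this expert does not include the hidden features of the items. The estimates $\hat\mu$ supply that information for free.

**Filter.** The instance keeps a weight, initially one, on each expert. Put
$$\lambda=8Irm/k,\qquad Q=\lceil24qh/k+6\Lambda\rceil .$$
Let $a_1,\dots,a_q$ be the probed items. Call $a_t$ an *alarm* if its probe differs from $\hat\mu(a_t)$ by more than $22r^2\xi+\varepsilon$. For $t=1,\dots,q$:

1. Let $L_t$ be the set of items shortlisted by experts holding more than a fraction $\lambda$ of the current total weight.
2. Call $a_t$ a *miss* if it is an alarm outside $L_t$. On each of the first $Q$ misses of the call, double the weight of every expert that shortlists $a_t$.

Finally, return $F\setminus L_{t^*}$ for a uniformly random $t^*\in[q]$. Markov's inequality gives $|L_t|\le2rm/\lambda=k/(4I)$, as promised.

**LEMMA 3.** *For each instance of Filter, the expected number of clean calls whose output has more than $h_{i+1}$ items with error above $\xi_{i+1}$ is $O(b\,r^2\Lambda^2D/q)$.*

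Neither subroutine ever lowers a weight. A malicious user can therefore only dilute the correct table or expert, and the rules above limit the dilution that each session can cause.

### 3.3 Regret Analysis

**THEOREM 1.** *In the model of Section 3.1, with any number of malicious users, Algorithm 1 guarantees*
$$\mathbf R_U(T)=O\Big(r^4\Lambda^5\exp\big(\sqrt{2\ln(2K)\ln(23r^2)}\big)\sqrt{(N+K\sqrt N)\,T}\Big)$$
*for every group $U$ of hidden dimension at most $l$ with $d+l\le r$.*

The dimension need not be known accurately, since any subpolynomial overestimate costs only a subpolynomial factor. The theorem also applies when nobody lies but the full reward matrix has high rank. Every low-dimensional subpopulation then receives the guarantee.

**THEOREM 2.** *Let $p\ge16$ be an integer, let $B\le N/2$, and suppose that $M=\min\{\sqrt B,K-1\}\ge2^p$. Consider either of two settings:*

*(a) every item is available to every user, $d=p^2$, $l=1$ and $T\ge N^5K^3$;*

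*(b) candidate sets may differ between users, $d=0$, $l=2$ and $T\ge N^2K$.*

*For every algorithm there is an instance with round-robin arrivals, standard Gaussian noise and at most $B$ malicious users, in which the set $U$ of all honest users is a group of hidden dimension at most $l$ and*
$$\mathbf R_U(T)=\Omega\big(p^{-3/2}\,2^{-p}\,M^{-3/p}\sqrt{MKT}\big).$$

The malicious users in this instance do not adapt. Each merely has one private favorite item. For a large constant $p$, the exponent of $M$ is arbitrarily close to $1/2$. For $p\approx\sqrt{\log M}$, the loss is subpolynomial.

**COROLLARY 1.** *Fix $\phi\in(0,1]$, allow up to $\phi N$ malicious users, and let the honest users form a group of hidden dimension at most $l$. Let $NK\to\infty$ with $d+l$ and $\ln T$ both $(NK)^{o(1)}$. Suppose that either*

* *every item is available to every user, $l\ge1$, $d\ge C\ln(NK)$ for a large absolute constant $C$, and $T\ge N^5K^3$; or*
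* *candidate sets may differ between users, $l\ge2$ and $T\ge N^2K$.*

*Then the minimax regret of the honest users is $(NK)^{\pm o(1)}\sqrt{(N+K\sqrt N)\,T}$.*

## 4. CONCLUSIONS

We determined, up to subpolynomial factors and in the regimes of Corollary 1, the regret of learning hidden features when a constant fraction of users cannot be trusted. With equally many users and items, the exponent of their number is $3/4$.

Several questions remain open. When $B$ is polynomially smaller than $N$ our bounds need not match, and we do not know whether $\sqrt{(N+K\sqrt{B+1})T}$ is attainable. The upper bound does not cover candidate sets that change in every round, or an adversary who watches honest users. The lower bounds need long horizons. Finally, Algorithm 1 enumerates exponentially many tables and experts. It establishes a statistical limit rather than a practical method, and we report no experiments.

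## APPENDIX

We begin with three observations used in the upper bound.

*Clipping.* An honest probe deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-4\Lambda}\le T^{-4}$. There are at most $T$ probes. So the clipped and actual processes can be coupled to agree with probability at least $1-T^{-3}$, and their regrets differ by at most one. We analyze the clipped process.

*Fresh samples.* A call takes a fixed number of visits. If its user is honest, nothing outside the call depends on its items or probe values before its final step. This is where we use the restriction on the adversary. Conditionally on everything else up to that step, including the shared weights, its $q$ item–probe pairs are therefore i.i.d. with uniform items.

*Rounding.* We round coordinates toward zero onto $\mathcal G$. Rounding both vectors in (3) changes their inner product by at most $\varepsilon$. Rounding $\boldsymbol\theta_u$ alone changes $\langle\boldsymbol\theta_u,\mathbf z\rangle$ by at most $\varepsilon$ for every $\mathbf z\in[-2,2]^r$.

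Whenever an instance is called, $q<k\le K\le D\le T$.

**Proof of Lemma 1:**

The definition of $\nu$ gives $\sqrt\rho\le1/(2N)$ and $|\mathcal G|^r\rho\le T^{-4}$.

A rejection multiplies the total weight by at most $1+\sqrt\rho$. There are at most $2N$ calls, so the total weight never exceeds $e|\mathcal G|^{Kr}$. The rounding of $(\mathbf z_a)_a$ fits every call from $U$. Each rejected call from $U$ thus multiplies its weight by $e^{\nu q/4}$. The number of such calls is at most
$$\frac{4(1+Kr\ln|\mathcal G|)}{\nu q}=O\big(r\Lambda K\sqrt N/q\big).$$

Now consider one call from $U$. Call a table–vector pair *bad* if its estimate has error above $\xi_0=3\varepsilon$ on more than $h_0$ items of $S$. If $\nu\ge1$, no pair is bad. Otherwise these items make up more than a fraction $\nu$ of $S$, and sampling any of them prevents a fit. A fixed bad pair therefore fits with probability at most $e^{-\nu q}=\rho^2$.

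Let $\pi$ be the fraction of weight on tables that belong to a fitting bad pair. Then $\mathbb E\pi\le|\mathcal G|^r\rho^2$. The call accepts and returns a bad pair with probability at most $\mathbb E\pi/\rho\le T^{-4}$. Summing over at most $2N$ calls proves the lemma. □

**Proof of Lemma 2:**

A spanner has at most $r+1$ points, each of which fails on at most $m$ items. A record has $|X|\le h\le m$. So shortlists have at most $2rm$ items. There are at most $2N|\mathcal G|^r(K+1)^h$ records. Since $r+h\le2rh$, the bound on $\ln|\mathcal E|$ follows.

We need one geometric fact. Suppose that a linear functional $f$ ranges over an interval of length $w>0$ on a convex body $\mathcal Z\subset\mathbb R^r$. Then the part of $\mathcal Z$ where $f$ lies in a given interval of length $w'$ has at most a fraction $rw'/w$ of the volume. Indeed, $\mathcal Z$ contains the two cones that join its largest level section to points where $f$ is extreme. Their total volume is $1/r$ times the area of that section times the width of $\mathcal Z$ in the direction of $f$.

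We build the required expert by following the calls in order. On a clean call from user $u$, if $\boldsymbol\theta_u\notin\Theta$, we add a record. It consists of the session label, the rounding $\tilde{\boldsymbol\theta}$ of $\boldsymbol\theta_u$, and the set $X$ of items of $F$ with error above $\xi$. We add no other records. A session calls only once, so adding a record does not change earlier outputs.

Each $\mathcal Z_a$ always contains the cube $\mathbf z_a+[-\xi/(2r),\xi/(2r)]^r$. This holds initially. At an update, every $\mathbf z$ in the cube satisfies
$$|\langle\tilde{\boldsymbol\theta},\mathbf z\rangle-\hat\mu(a)|\le\varepsilon+\xi/2+\xi\le2\xi,$$
because $\varepsilon\le\xi/3$.

When a record is added, more than $m-h\ge m/2$ items of $F\setminus X$ are not explained by $\boldsymbol\theta_u$. Take such an item $a$. The set $\mathcal Z_a$ contains $\mathbf z_a$, whose value under $\langle\boldsymbol\theta_u,\cdot\rangle$ is within $\xi$ of $\hat\mu(a)$. It also contains a point whose value is more than $11r\xi$ away from $\hat\mu(a)$. So this functional ranges over a length greater than $10r\xi$ on $\mathcal Z_a$.

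After the update, it ranges over a length at most $2(2\xi+\varepsilon)\le14\xi/3$. By the geometric fact, the volume of $\mathcal Z_a$ is at least halved.

Each volume starts at $4^r$ and stays at least $(\xi/r)^r$. There are thus at most $Kr\log_2(4r/\xi)$ halvings in total. Hence there are at most $2Kr\log_2(4r/\xi)/m$ records, and we have built a valid expert.

On a recorded call, its shortlist contains every item with error above $\xi$. On any other clean call, $\boldsymbol\theta_u\in\Theta$. Then $\boldsymbol\theta_u=\sum_g c_g\boldsymbol\theta^g$ over the spanner points, with $\sum_g c_g=1$ and $|c_g|\le1$. An item $a\in F$ outside the shortlist is explained by every $\boldsymbol\theta^g$, and $\mathbf z_a\in\mathcal Z_a$. Therefore
$$|\mu_{u,a}-\hat\mu(a)|\le\sum_g|c_g|\,\big|\langle\boldsymbol\theta^g,\mathbf z_a\rangle-\hat\mu(a)\big|\le(r+1)\,11r\xi\le22r^2\xi.\qquad\square$$

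**Proof of Lemma 3:**

Each weight update multiplies the total weight by at most $1+\lambda$, and there are at most $2NQ$ updates. On a clean call, an alarm has error above $22r^2\xi$. So every update in a clean call doubles the weight of the expert from Lemma 2. On every run, the number of updates made in clean calls is therefore at most
$$\log_2|\mathcal E|+3NQ\lambda.\tag{4}$$

Condition on the start of the final step of a clean call, excluding its fresh sample. Its number of misses is at most its number of draws with error above $\xi$. The latter is binomial with mean at most $4qh/k\le Q/6$. By the Chernoff bound, it reaches $Q$ with probability at most $2^{-Q}\le T^{-4}$. Hence
$$\mathbb E[\text{misses}]\le\mathbb E[\text{updates}]+qT^{-4}.$$

Let $W_t$ be the number of items of $F\setminus L_t$ with error above $\xi_{i+1}$. Since $\xi_{i+1}=23r^2\xi\ge22r^2\xi+2\varepsilon$, each such item is an alarm if drawn. The set $L_t$ is determined before $a_t$ is drawn, so $a_t$ is a miss with conditional probability at least $W_t/k$. Thus $\mathbb EW_{t^*}\le(k/q)\,\mathbb E[\text{misses}]$, and
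$$\Pr(W_{t^*}>h/b)\le\frac{bk}{qh}\,\mathbb E[\text{misses}].$$

Sum over clean calls and apply (4). The expected number of calls in the statement is at most
$$\frac{bk}{qh}\big(\log_2|\mathcal E|+3NQ\lambda\big)+2NbkT^{-4}.\tag{5}$$

The last term is at most $2b\le2bD/q$. Since $m\ge2K/\sqrt N$ and $k\le K$, Lemma 2 gives
$$\frac{k}{qh}\log_2|\mathcal E|=O\big(r^2\Lambda^2K\sqrt N/q\big).$$
The definitions of $Q$ and $\lambda$ give
$$\frac{k}{qh}NQ\lambda=O\Big(Ir\Big(\frac{Nm}{k}+\Lambda\frac{Nm}{qh}\Big)\Big).$$
Since $h\ge1$, we have $Nm/(qh)\le2D/q$. Since $h\le\nu k$ and $q<k\le K$, we have
$$\frac{Nm}{k}\le2N\nu+\frac{2K\sqrt N}{q}=O(r\Lambda D/q).$$
Using $I=O(\Lambda)$, the expression (5) is $O(br^2\Lambda^2D/q)$. □

**Proof of Theorem 1:**

Write $q_j$ for the value of $q$ at level $j$. A session of $U$ *fails* at level $j$ if it completes the level with a recorded estimate whose error exceeds $2^{-j}$.

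Suppose that none of its calls at that level is counted in Lemma 1 or Lemma 3. By induction, all its Filter calls are clean. Each final set $F$ then has at most $h_i<1$ items with error above $\xi_i\le2^{-j}$, for some $i\le I$. Direct probes have error at most $\varepsilon$. So the session does not fail.

A level has $O(\Lambda^2)$ instances. The expected number of sessions of $U$ that fail at level $j$ is therefore $O(br^2\Lambda^4D/q_j)$. Each session makes $O(\Lambda^2q_j)$ probes at that level, which take $O(\Lambda^3\kappa^{2I}4^jq_j)$ visits.

Suppose that a session has not failed before level $j$. Then its set $A$ contains a best candidate, and every item in $A$ has gap at most $8\cdot2^{-j}$. For $j=1$ this is immediate. For larger $j$ it follows by induction from the elimination rule: accuracy $2^{-(j-1)}$ preserves a best item and removes every item with gap above $4\cdot2^{-(j-1)}$.

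The sets $A$ are nested. A session that first fails at level $j$ thus incurs at most $8\cdot2^{-j}\tau$ further regret. A session that completes all levels without failing has gaps at most $8\cdot2^{-(J+1)}\le8\sqrt{D/T}$. Altogether,
$$\mathbf R_U(T)\le1+8\sqrt{DT}+\sum_{j=1}^JO\Big(\Lambda^3\kappa^{2I}\,2^jNq_j+br^2\Lambda^4\,\frac{2^{-j}\tau D}{q_j}\Big).$$

For $j\le J$ we have $2^{-j}\sqrt{DT}/N\ge D/N\ge1$. Hence $2^jNq_j\le2\sqrt{DT}$. Also $\tau\le2T/N$ gives $2^{-j}\tau D/q_j\le2\sqrt{DT}$. Finally, $J=O(\Lambda)$, and both $b$ and $\kappa^{2I-2}$ are at most $\exp\big(\sqrt{2\ln(2K)\ln\kappa}\big)$. □

**Proof of Theorem 2:**

We prove (a) and then give the changes for (b). Notation introduced here is local to this proof.

*Step 1: a graph of labels.* Let $g=\lfloor M^{1/p}\rfloor\ge2$, $m=g^p$ and $\delta=1/(pg^2)$. Then $2^{-p}M\le m\le M$.

Squared distances between distinct points of $[g]^p$ take fewer than $1/\delta$ values. So some value $\rho>0$ is taken by at least $\delta m^2/2$ ordered pairs $(\alpha,\beta)$. Call these pairs *cells*. The *class* of a cell is $\alpha+\beta$, which lies in a set of size $Z=2^pm\le m^2$.

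If $(\alpha,\beta)$ and $(\alpha',\beta')$ are distinct cells of the same class, then
$$\alpha-\beta'=\tfrac12\big[(\alpha-\beta)+(\alpha'-\beta')\big].$$
The two vectors on the right are distinct and have squared norm $\rho$. By strict convexity,
$$(\alpha,\beta')\text{ is not a cell.}\tag{6}$$

Let $\deg\alpha$ be the number of cells with first coordinate $\alpha$. Call $\alpha$ *heavy* if $\deg\alpha\ge\delta m/4$. This threshold is at least $2$, because $p\ge16$. Heavy labels account for at least $\delta m^2/4$ cells.

*Step 2: users and items.* For each heavy $\alpha$, create $\lfloor\deg\alpha/2\rfloor$ disjoint *pods*, each consisting of $s=\lfloor N/m^2\rfloor\ge2$ users labelled $\alpha$. The number $P$ of pods satisfies $\delta m^2/12\le P\le m^2/2\le B$. Label the remaining users arbitrarily.

One item is *safe*. Label the other items by $[g]^p$ so that each label has at least $w=\lfloor(K-1)/m\rfloor\ge K/(4m)$ items. Designate $w$ items of each label.

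Users arrive in round-robin order, and we count only the first $\tau=\lfloor T/N\rfloor$ visits of each. Put
$$X=\lfloor\tau/Z\rfloor,\qquad H=sw\delta m/8,\qquad \epsilon=\sqrt{H/(16X)},\qquad\gamma=\delta^2/2 .$$
Since $\tau\ge N\ge Z$, we have $ZX\le\tau\le2ZX$ and $X\ge T/(4NZ)$. Also $H\le NK/(8m^2)$, so
$$\epsilon^2\le N^2K/(32T).\tag{7}$$
For $p\ge16$ we have $\gamma^{-2}=4p^4g^8\le4m^2\le2N$. With $T\ge N^5K^3$, (7) then gives
$$\epsilon\le\gamma/(4NK).\tag{8}$$

The *base mean* of the safe item is $\epsilon$ for every user. For a user labelled $\alpha$ and an item labelled $\beta$, it is
$$-\gamma\big(\|\alpha-\beta\|^2-\rho\big)^2\in[-\tfrac12,0].$$
This is zero on cells and at most $-\gamma$ elsewhere. It is a quadratic polynomial in $(\beta,\|\beta\|^2)$. With one more coordinate for the safe item, the base means are linear in $\binom{p+3}2+1\le p^2$ fixed observed features.

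*Step 3: the instances.* Draw a placement $\omega$ as follows. For each heavy $\alpha$, assign distinct cells $(\alpha,\beta)$ to its pods uniformly at random. Each pod then chooses a uniform *special user* among its members, and a uniform *favorite* among the designated items labelled $\beta$. The class of a pod is that of its cell.

In the reference model $\mathbb P_\omega$, the mean of each special user's own favorite is raised from $0$ to $2\epsilon$. All other means are the base means.

For a class $\sigma$, let $S_\sigma$ be the special users of its pods and $V_\sigma$ their favorites. The model $\mathbb P_{\omega,\sigma}$ is the same as $\mathbb P_\omega$, except that all pairs in $S_\sigma\times V_\sigma$ have their base means raised by $2\epsilon$. Declare the special users outside $S_\sigma$ malicious; they report according to this model.

The honest users satisfy (1) with the single hidden feature $v_a=\mathbf 1\{a\in V_\sigma\}$ and $\theta^{\mathbf v}_u=2\epsilon\,\mathbf 1\{u\in S_\sigma\}$. By (6), the two models differ only on pairs that are not cells. In $\mathbb P_{\omega,\sigma}$:

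* each pair on which the models differ costs an honest user regret at least $\gamma$;
* a nonspecial user loses at least $\epsilon$ on every item except the safe one;
* a user of $S_\sigma$ loses at least $\epsilon$ on every item except its favorite.

*Step 4: one pod.* Call a pod *neglected* if its users receive fewer than $X$ nonsafe recommendations in total. Call it *wasteful* if its nonspecial users receive at least $X/2$ of them. We claim that under $\mathbb P_\omega$, averaged over $\omega$, each pod is neglected or wasteful with probability at least $1/4$.

Condition on the placements of all other pods. The pod's special user $u$ and favorite $a$ are then uniform on a product set of at least $H$ pairs, because at least $\deg\alpha/2$ cells remain free. Let $\mathbb P_{u,a}$ be the resulting model, and let $\mathbb P_0$ be the model in which this pod has only base means. Stop the history when the pod has received $X$ nonsafe recommendations, or at the end of the counted rounds.

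Let $E_u$ be the event that this count is never reached, or that users other than $u$ account for at least $X/2$ of it. On every history, $E_u$ fails for at most one member of the pod. Since $s\ge2$, the average of $\mathbb P_0(E_u)$ is at least $1/2$.

We use the standard divergence decomposition [14, Lemma 15.1]. For two unit-variance Gaussian models, the relative entropy between the laws of the history equals the sum over pairs of half the squared difference in means times the expected number of pulls under the first model. The same chain-rule proof applies to stopped histories.

Thus $\mathrm{KL}(\mathbb P_0\|\mathbb P_{u,a})$ averages to at most $2\epsilon^2X/H=1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. So $\mathbb P_{u,a}(E_u)$ averages to at least $1/4$. Under $\mathbb P_{u,a}$, the event $E_u$ implies that the pod is neglected or wasteful, which proves the claim.

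*Step 5: the regret.* Define
$$Y_\sigma=\frac{\epsilon X}2\,\#\{\text{wasteful pods}\}+\frac{\epsilon\tau}2\,\#\{\text{neglected pods of class }\sigma\}.$$
Since $X\le\tau/2$, the honest users' regret in $\mathbb P_{\omega,\sigma}$ is at least $Y_\sigma$ on every history.

Take $\sigma$ uniform among the $Z$ classes. By Step 4 and $\tau\ge ZX$, the average over $(\omega,\sigma)$ of $\mathbb E_\omega Y_\sigma$ is at least $\epsilon XP/8$. Moreover,
$$0\le Y_\sigma\le\frac{\epsilon XP}2+\frac{\epsilon\tau|S_\sigma|}2,$$
and the right side averages to at most $3\epsilon X P/2$.

Suppose that the regret is at most $R_0=\epsilon XP/16$ in every instance $\mathbb P_{\omega,\sigma}$. The pairs on which $\mathbb P_{\omega,\sigma}$ and $\mathbb P_\omega$ differ are then shown at most $R_0/\gamma$ times in expectation under $\mathbb P_{\omega,\sigma}$. Using $HP\le NK$ and (8),
$$\mathrm{KL}(\mathbb P_{\omega,\sigma}\|\mathbb P_\omega)\le\frac{2\epsilon^2R_0}{\gamma}=\frac{\epsilon HP}{128\gamma}\le\frac1{512}.$$
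The total variation distance is therefore at most $1/32$. The average regret is at least $\epsilon XP\,(1/8-3/64)>R_0$, a contradiction.

Some instance thus has regret above $R_0=P\sqrt{HX}/64$. Substituting
$$P\ge\frac{\delta m^2}{12},\qquad H\ge\frac{\delta NK}{64m^2},\qquad X\ge\frac{T}{4N2^pm}$$
gives $R_0=\Omega(\delta^{3/2}2^{-p/2}\sqrt{mKT})$. The bounds $m\ge2^{-p}M$ and $\delta\ge p^{-1}M^{-2/p}$ complete the proof of (a).

For (b), let a user's candidate set consist of the safe item and the items whose labels form a cell with its own. Set all nonsafe base means to zero. The two hidden features are the indicators of the safe item and of $V_\sigma$.

By (6), the pairs on which $\mathbb P_{\omega,\sigma}$ and $\mathbb P_\omega$ differ can never be shown. The two laws coincide, so (8) is not needed. For $T\ge N^2K$ we still have $\tau\ge N$, and (7) gives $2\epsilon\le1$. The rest of the proof is unchanged. □

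**Proof of Corollary 1:**

The upper bound is Theorem 1 with $r=d+l$.

For the lower bound, first note that one hidden feature already forces regret $\Omega(\sqrt{(N+K)T})$ when $T\ge N+K$. Identical users form a $K$-armed bandit. Users with independent preferences $\theta^{\mathbf v}_u=\pm\epsilon$ for a single item form $N$ independent two-armed bandits. The standard lower bounds apply to both [14, Chapter 15].

Now take $B=\min\{\phi,1/2\}N$ and let $M$ be as in Theorem 2. If $M\ge2^{16}$, apply that theorem with $p=\max\{16,\lceil\sqrt{\log_2M}\rceil\}$, padding unused features with zeros. This gives regret at least $(NK)^{-o(1)}\sqrt{MKT}$. If $M<2^{16}$, the same bound follows from $\Omega(\sqrt{KT})$.

Finally, $N+MK$ is at least a constant multiple of $N+K\sqrt N$, with the constant depending only on $\phi$. This is clear when $M=\sqrt B$. Otherwise $K-1<\sqrt N$, so $K\sqrt N\le2N$. □
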